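# Importance Sketching of Influence in Evolving Networks: All Time Windows in Polylogarithmic Amortized Time per Contact

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interaction data arrives as a stream of time-stamped contacts, each of which passes information on with some probability. The basic query asks how many users a seed set reaches, in expectation, during a given time window. Existing sketches guarantee a relative error only after drawing about as many samples as there are users, so one contact can cost linear time.

We give a sketch that removes this factor when contacts succeed independently and arrive in time order. It processes each contact in $\tilde O(\epsilon^{-2})$ expected amortized time. For any seed set $S$ and any past window, it returns the influence within a factor $1\pm\epsilon$, with high probability, in $\tilde O(|S|\epsilon^{-2})$ expected time. The stream and the queries must not depend on the sketch's random choices. Nothing is assumed about the topology, the probabilities, the window length or the size of the influence. Under the online matrix–vector conjecture, neither time order nor amortization can be dropped.

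## I. Introduction

Messages, calls and meetings happen at particular moments, and information can only follow them in the order in which they occur [7]. Influence in such a network therefore depends on the period considered. A user may reach thousands of people in one week and almost nobody in the next. An *influence oracle* for this data should keep up with the stream and answer queries about any period.

Nguyen, Nguyen, Phan and Dinh [1] observed that reverse influence sketches allocate their samples poorly and estimate small influences badly. Their sketch, SKIS, samples only *non-singular* reverse cascades, meaning those that leave their source. They named evolving networks as a direction for future work.

Two obstacles arise there. First, conditioning on the first step of a cascade may gain only a constant factor, and relative error can still cost quadratic time for a single window. Second, a stream of $M$ contacts can have $\Theta(M^2)$ windows, and the right sampling rates change as the stream grows.

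We overcome both with a *windowed importance sketch*. It applies importance sampling throughout a reverse cascade, and it never revises a sample once drawn. Our contributions are as follows.

- **An oracle for all windows (Theorem 2).** For independent contacts arriving in time order and non-adaptive inputs, we obtain relative error $\epsilon$ with $\tilde O(\epsilon^{-2})$ expected amortized time per contact and $\tilde O(\epsilon^{-2})$ expected query time per seed. With $n$ users, the best previous update bound that we know is $\tilde O(n\epsilon^{-2})$.
- **Whole growth curves.** In the same query time, the oracle returns the influence of $S$ as a function of the end of the window, with relative error at every end time.
- **Limits (Theorem 3).** Under the online matrix–vector conjecture, $O(n^{1-\gamma})$ time per contact and per seed is impossible if contacts may arrive out of order, if they may be deleted, or if the bound must hold at every step.

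**Related work.** For static independent cascades [2], the standard sketches are RIS [3] and combined reachability sketches [4], with timed versions in [5], [20]. Reachability sketches take near-linear time per sample graph, but relative error for the underlying model can require $\Omega(n)$ sample graphs [6]. Cohen et al. [5] state a quadratic worst-case bound for their oracle for the model itself. Influence maximization was recently solved in nearly linear time [12], [13], but that problem does not require accurate estimates of small influences.

For contact streams, the sketches of [8], [9] estimate reachability when transmission is certain. Ohsaka et al. [10] maintain RIS samples under graph updates with additive error, and Peng [11] maintains a good seed set.

Our method draws on splitting for rare events, particularly RESTART [15], and on the telescoping sums of multilevel Monte Carlo [16]. The closest algorithm is the $\tilde O(nm\epsilon^{-2})$ scheme of Feng, Fu and Guo [14] for two-terminal reliability in a static graph with $m$ arcs. It too treats vertices in decreasing order of probability, restarts searches from saved sets, and defers some vertices. Lemma 2 is a directed analogue, with a logarithmic loss, of the Kozma–Nitzan inequality [17], [18]. Skipping samples that find nothing follows [1].

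**Organization.** Section II gives the model and Section III the sketch. Section IV analyzes its variance and cost. Section V assembles the oracle and states the lower bound. Section VI covers other diffusion models, and Section VII concludes. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Cascades in Evolving Networks

There are $n\ge2$ users. At step $t=1,2,\dots$ a nonempty set $E_t$ of *contacts* $(u,v,p)$ arrives. Each contact is *live* with probability $p$, independently of all others, including other contacts between the same users.

Given a seed set $S$ and a window $[a,b]$, the users of $S$ are active just before step $a$. At each step $t\in[a,b]$, every user reachable from an active user through live contacts of $E_t$ becomes active and stays active. The *influence* $\mathbb I(S;a,b)$ is the expected number of active users after step $b$.

With one contact per step, this is the susceptible–infected process on a temporal network. With a single step, it is the independent cascade model.

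**Definition 1 (Windowed influence estimation).** Process the steps online so that, given $S$ and a window $[a,b]$ that has already ended, one can return $(1\pm\epsilon)\,\mathbb I(S;a,b)$ with probability at least $1-\delta$.

### B. Event Graphs

We work with a more general object. An *event graph* grows in steps. Step $t$ adds new vertices, together with arcs whose heads are among these new vertices. Arcs are live independently with given probabilities, and cycles within a step are allowed. Each vertex is *owned* by at most one user. The essential property is that a vertex gains no in-arcs after the step that creates it.

For a vertex set $X$ and a user $y$, let $r_{y,t}(X)$ be the probability that $X$ has a live path, possibly of length zero, to a vertex of $y$ created by step $t$. Put
$$F_t(X)=\sum_y r_{y,t}(X).$$
This quantity is nondecreasing in $t$.

A contact stream defines an event graph as follows. Each user $u$ appearing in $E_t$ gets a vertex $(u,t)$, owned by $u$. This vertex has an in-arc of probability one from the previous vertex of $u$, if there is one. A contact $(u,v,p)\in E_t$ becomes an arc from $(u,t)$ to $(v,t)$ of probability $p$. Thus $M$ contacts give at most $2M$ vertices and $3M$ arcs.

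**Lemma 1.** *Let $X$ contain, for each $u\in S$, the first vertex of $u$ at step $a$ or later, if it exists. Then*
$$\mathbb I(S;a,b)=F_b(X)+\bigl|\{u\in S: u\text{ has no contact in }[a,b]\}\bigr|.$$

Indeed, for $t\in[a,b]$, a vertex $(v,t)$ is reachable from $X$ exactly when $v$ is active after step $t$. The only active users without a vertex in the window are the seeds counted by the second term.

We assume a known upper bound $N$ on the total number of users, vertices and arcs. The notation $\tilde O$ hides powers of $\log(N/(\epsilon\delta))$. Arithmetic, logarithms and uniform random numbers have unit cost.

| Notation | Meaning |
|---|---|
| $L$ | $\lceil\log_2 n\rceil$ |
| $\theta_k$ | $2^{L-k}$, the weight used at depth $k$ |
| $\phi$ | $1+\ln N$ |
| $\ell_t(v)$ | level of vertex $v$ at step $t$ |
| $X\leadsto H$ | some live path leads from $X$ to $H$ |

### C. Shortcomings of Independent Samples

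An RIS sample is the set of users that can reach a random user. A SKIS sample is the same set, conditioned on being non-singular.

Take a chain of $n/2$ users with certain contacts in time order, together with $n/4$ separate pairs, each with one certain contact. The sender in a pair has influence 2 and appears in a sample with probability $O(1/n)$. Both sketches therefore need $\Omega(n)$ samples to estimate it well. Because of the chain, each sample has expected size $\Omega(n)$. Nearly all of the quadratic work goes to users whose influence is already known accurately.

## III. Importance Sketching

The aim is to record a vertex of influence about $\theta_k$ with weight $\theta_k$, so that every vertex is recorded only a few times.

### A. Levels

**Definition 2.** A *level function of depth* $j\le L$ assigns each vertex a level $\ell_t(v)\in\{0,\dots,j\}$ that is nonincreasing in $t$. It is *valid* if, for all $v$ and $t$,

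- (a) $\ell_t(v)\le k<j$ implies $F_t(\{v\})\ge\theta_k/4$;
- (b) $F_t(\{v\})\le 2\theta_{\ell_t(v)}$.

A larger level thus means a smaller influence. Until Section V we fix a level function that does not depend on the sketch's coins. Within a step we write $\ell$ for $\ell_t$.

### B. Exploring One Step

A *call of depth* $k$ continues a reverse search from a visited set $R$ and a set $A$ of arcs not yet flipped. It enters only vertices of level at least $k$, and it gives weight only to those of level exactly $k$.

Before the call enters deeper vertices, two *children* of depth $k+1$ explore the same arcs with fresh coins and half the weight. The call then explores these vertices itself with weight zero. This *silent search* determines what counts as already reached later on.

Most descendants would find no live arc. We avoid running these singular calls by drawing the first coins of all descendants in advance. The set $\mathrm{Tickets}(A,k)$ is formed as follows. For every arc $(u,v)\in A$ and every binary word $w$ of length at most $\ell(u)-k$, include the ticket $(u,w)$ independently, with the probability of the arc. The word names the descendant for which the arc is live, and the empty word names the call itself. Geometric skipping generates the set in time proportional to $|A|$ plus the number of tickets.

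To *visit $v$ with weight $z$* means to add $v$ to $R$ and write a permanent record of weight $z$ at $v$.

```
Algorithm 1: Explore(k, R, T, σ)      // T: tickets, σ = ±1
  Q ← ∅;  Spread(T)
  while Q ≠ ∅:
      remove a vertex v from Q
      if v ∉ R:
          visit v with weight σ·θ_k
          Spread(Tickets(in-arcs of v, k))

  Subroutine Spread(T):
      for c ∈ {0,1}:
          T_c ← {(u,w) : (u,cw) ∈ T}
          if T_c ≠ ∅:
              Explore(k+1, R, T_c, σ)
              remove from R the vertices that this child added
      P ← {u : (u, empty word) ∈ T}
      while P ≠ ∅:                    // silent search
          remove a vertex u from P
          if u ∉ R and ℓ(u) = k:  add u to Q
          if u ∉ R and ℓ(u) > k:
              visit u with weight 0
              flip the in-arcs of u; add the tails of live ones to P
```

### C. Following the Stream

A *copy* of the sketch consists of independent *trials*. For each user $y$ and each $i\in\{0,\dots,j\}$, it contains the trial $(y,i)$ with probability $1/\theta_i$. These choices are made when $y$ first appears.

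Trial $(y,i)$ keeps two reverse cascades from the vertices of $y$, both initially empty. The set $W$ grows through levels at least $i$. Its *twin* $W'$ uses the same coins but grows only through levels at least $i+1$. The trial estimates the difference between their probabilities of meeting the query set.

We regard the vertices of $y$ as joined by certain arcs to an imaginary root. Let $Y_t$ be the set of such arcs added at step $t$.

```
Algorithm 2: Update of trial (y,i) at a step t with Y_t ≠ ∅
  1. Explore(i, W, Tickets(Y_t, i), +1).
     Keep this call's own additions to W and its own live arcs.
  2. Twice, independently: Explore(i+1, W′, Tickets(Y_t, i+1), −1),
     each time removing from W′ the vertices added.
  3. Extend W′ by a reverse search from Y_t along the kept live arcs,
     through vertices of level > i, visiting each with weight 0.
```

Subtracting the twin is what allows the stream to continue without revisions. A rarely sampled user may be easy to reach from the query set through deep vertices, at many different steps. Its contribution to $W$ alone then has far too much variance. Lemma 4 shows that the twin cancels this variance, even though the two sets drift apart.

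## IV. Influence Oracle via the Windowed Sketch

**The estimator.** A record is *first for $X$* if it is at a vertex of $X$ and the visited set contained no vertex of $X$ just before it was written. Let $\hat F_t(X)$ be the total weight of the records of one copy that are first for $X$ and were written by step $t$.

This value can be computed from the records at $X$ alone. Each visited set behaves as a stack. A record stores its weight, its step, the identity of its stack, and the times at which the vertex was pushed and popped, the latter being $\infty$ if it was never popped. The time intervals within one stack are nested or disjoint. A record is first for $X$ exactly when its interval lies in no other interval of a record at $X$ in the same stack. Sorting and one scan find all such records.

**Variance reduction analysis.** The starting point is that a set of small influence rarely reaches any vertex of large influence.

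**Lemma 2.** *If $F_t(\{v\})\ge\theta>0$ for all $v\in H$, then $\Pr[X\leadsto H]\le\phi\,F_t(X)/\theta$.*

Fix $X$, $t$ and a valid level function of depth $j$. Put
$$\kappa=4\phi F_t(X)+\theta_j,\qquad h_k=\kappa/\theta_k .$$
Then
$$\Pr\bigl[X\leadsto\{v:\ell_t(v)\le k\}\bigr]\le h_k\qquad(0\le k\le j).\tag{1}$$
For $k<j$ this follows from Lemma 2 and condition (a). For $k=j$ it holds because $h_j\ge1$. The set in (1) contains every vertex that had level at most $k$ at an earlier step.

Consider a call of depth $k$ with input $(R,A)$ at some step up to $t$. Its *score* $Z$ is the total weight of the first records written by it and its descendants, divided by $\sigma\theta_k$. Its *value* $\mathrm{val}_k(R,A)$ is zero if $R$ meets $X$. Otherwise, the value is the probability that a fresh reverse search from $A$, through vertices outside $R$ of level at least $k$, meets $X$.

**Lemma 3.** *Over the tickets and all later coins,*
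$$\mathbb E Z=\mathrm{val}_k(R,A),\qquad \mathrm{Var}\,Z\le4(j-k+1)\,h_k\,\mathrm{val}_k(R,A).$$

The next lemma extends this from one step to the whole stream. Let $\rho_{y,i}$ be the probability that the set $W$ of trial $(y,i)$ meets $X$ after step $t$, and put $\rho_{y,j+1}=0$. Let $D_{y,i}$ be the total weight of the trial's first records up to step $t$, divided by $\theta_i$.

**Lemma 4.** *We have $\rho_{y,0}=r_{y,t}(X)$ and*
$$\mathbb E D_{y,i}=\rho_{y,i}-\rho_{y,i+1},\qquad \mathbb E D_{y,i}^2\le(10L+11)\,h_i\,r_{y,t}(X).$$

Trial $(y,i)$ is present with probability $1/\theta_i$, and then contributes $\theta_iD_{y,i}$. The means therefore telescope. By independence, the variance is at most $\sum_{y,i}\theta_i\,\mathbb E D_{y,i}^2$. Since $\theta_ih_i=\kappa$, we obtain the following.

**Lemma 5.** *For a valid level function of depth $j$,*
$$\mathbb E\hat F_t(X)=F_t(X),\qquad \mathrm{Var}\,\hat F_t(X)\le(L+1)(10L+11)\bigl(4\phi F_t(X)+\theta_j\bigr)F_t(X).$$

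For $j=L$ and $F_t(X)\ge1$, the relative variance is $O(\log^3N)$. For one RIS sample it can be of order $n$.

**Size and update time.** A vertex is visited at depth $k$ only while its influence is $O(\theta_k)$. This bounds its records over the entire stream.

**Lemma 6.** *For a valid level function, one copy writes $O(L^2)$ records per vertex in expectation. It processes any initial sequence of steps in $\tilde O(1)$ expected time per vertex and arc. For an arbitrary level function, both bounds hold with an extra factor $n$.*

## V. Maintaining the Oracle Online

### A. Learning the Levels

The levels depend on the influences that we want to estimate. We break this circle with *pilot* sketches $0,1,\dots,L-1$, which use independent randomness.

Pilot $j$ maintains a growing vertex set $H_j$. It uses the depth-$j$ level function
$$\ell^{\,j}_t(v)=\min\bigl(\{i<j: v\in H_i\text{ after step }t\}\cup\{j\}\bigr).$$
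Each step is processed by the pilots in increasing order of $j$, so these levels are available when needed.

Pilot $j$ has $O(\log(N/\delta))$ groups of $O(\log^3N)$ copies. Its estimate of $F_t(\{v\})$ is the median of the group averages. Every record at $v$ is first for $\{v\}$, so each average is a running sum. At the end of a step, the pilot examines the vertices that received a record. It adds $v$ to $H_j$ if the estimate is at least $\theta_j/2$.

**Lemma 7.** *With probability at least $1-\min\{\delta/2,1/n\}$, all the level functions $\ell^{\,0},\dots,\ell^{\,L}$ are valid.*

### B. The Main Theorems

**Theorem 1.** *Let $\epsilon,\delta\in(0,1/2)$. Suppose that the event graph and the queries do not depend on the algorithm's random choices. The graph can be processed online in $\tilde O(\epsilon^{-2})$ expected amortized time and space per vertex and arc. For any $X$ and any completed step $t$, a query takes $\tilde O(|X|\epsilon^{-2})$ expected time. If $F_t(X)\ge1$, it returns $(1\pm\epsilon)F_t(X)$ with probability at least $1-\delta$.*

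*Proof.* After the pilots, run $O(\log(1/\delta))$ groups of $O(\epsilon^{-2}\log^3N)$ copies with levels $\ell^{\,L}$. Answer with the median of the group averages.

Condition on the pilots, and suppose that the levels are valid. By Lemma 5 and Chebyshev's inequality, each average has relative error at most $\epsilon$ with probability at least $3/4$. The groups are conditionally independent, so the median fails with probability at most $\delta/2$. Lemma 7 accounts for the other $\delta/2$.

The time and space bounds follow from Lemma 6. Invalid levels cost an extra factor $n$ but have probability at most $1/n$. ∎

**Theorem 2.** *Let independent contacts arrive in time order, and suppose that the stream and the queries do not depend on the algorithm's random choices. Windowed influence estimation can be solved with*

1. *$\tilde O(\epsilon^{-2})$ expected amortized time and space per contact, and*
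2. *$\tilde O(|S|\epsilon^{-2})$ expected time per query $(S,a,b)$.*

*Within the same bounds, given $S$ and $a$, the oracle returns a step function that, with probability at least $1-\delta$, is within a factor $1\pm\epsilon$ of $\mathbb I(S;a,b)$ for every completed step $b\ge a$.*

*Proof.* Find the set $X$ of Lemma 1 by binary search in each seed's list of vertices. If $X$ has a vertex created by step $b$, then $F_b(X)\ge1$ and Theorem 1 applies. Otherwise both $F_b(X)$ and its estimate are zero. The second term of Lemma 1 is computed exactly.

Whether a record is first for $X$ does not depend on $b$. Sorting the first records by step therefore gives the estimates for all $b$ at once. Replace $\delta$ by $\delta/N$ and take a union bound. ∎

With $\delta/N^3$ in place of $\delta$, the answers for all single users and all windows are accurate simultaneously.

### C. Why Time Order and Amortization Are Needed

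In the OuMv problem, a $d\times d$ Boolean matrix $B$ is given. Then $d$ pairs of Boolean vectors $(x,z)$ arrive, and each Boolean product $x^{\top}Bz$ must be output before the next pair is seen. The online matrix–vector (OMv) conjecture implies that, for every $\gamma>0$, this cannot be done in total time $O(d^{3-\gamma})$ with error probability at most $1/3$ [19].

**Theorem 3.** *Assume the OMv conjecture and let $\gamma>0$. Even if all contacts are certain, no oracle answers window queries within a factor 2, with probability $2/3$, in $O(n^{1-\gamma})$ time per contact and per seed, in any of these settings:*

1. *contacts may be inserted at past steps, and the time is amortized;*
2. *the latest contacts may be deleted, and the time is amortized;*
3. *contacts arrive in order, and the time bound holds for each step and query separately.*

## VI. Extensions to Other Diffusion Models

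Theorem 1 covers any diffusion that can be written as an event graph. In the first two models below, each seed is activated at one of its own contacts, and influence counts the users who are ever activated.

**Recovery and reinfection.** Suppose that an active user $u$ becomes inactive at rate $\mu_u$ and can be activated again. Give the arc between consecutive vertices of $u$ the probability $e^{-\mu_u\Delta}$, where $\Delta$ is the time between them.

**Limited waiting time.** Suppose that a user transmits only during the $\Delta$ steps after a reception, as in [9]. Split each vertex into an owned receiving vertex and an unowned sending vertex, and omit the arcs between consecutive vertices. A sending vertex needs certain arcs from an interval of the user's earlier receiving vertices. Adding one unowned vertex for each completed dyadic block of receiving vertices reduces this to $O(\log N)$ arcs.

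**Staggered seeds and discounting.** The seeds may have different start times, since $X$ is arbitrary. Also, suppose that an activation at step $b$ is worth $\alpha_b\ge0$, where $\alpha$ is nonincreasing and vanishes after the current step. The expected worth is $\sum_{b\ge a}(\alpha_b-\alpha_{b+1})\,\mathbb I(S;a,b)$. The curve of Theorem 2 gives it within a factor $1\pm\epsilon$ for all such $\alpha$ simultaneously.

## VII. Conclusion

For a time-ordered stream of independent contacts and non-adaptive inputs, influence in any window can be estimated with relative error $\epsilon$ at an expected amortized cost of $\tilde O(\epsilon^{-2})$ per contact. Our results are theoretical, and we have not optimized the logarithmic factors. The estimator is not submodular, so it cannot simply replace RIS inside a greedy algorithm. The analysis also does not cover inserting arcs into old vertices, or random transmission delays.

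## Appendix

We use the classical energy inequality [21]. Let $\xi_1,\xi_2,\dots$ be a finite nonnegative sequence adapted to a filtration $(\mathcal G_s)$, and suppose that $\mathbb E[\sum_{s'\ge s}\xi_{s'}\mid\mathcal G_s]\le c$ for all $s$. Then $\Xi=\sum_s\xi_s$ satisfies
$$\mathbb E\,\Xi^q\le q!\,c^{q-1}\,\mathbb E\,\Xi\qquad(q=1,2,\dots).\tag{2}$$
To see this, bound $\Xi^q$ by $q!\sum_{s_1\le\dots\le s_q}\xi_{s_1}\cdots\xi_{s_q}$. Sum out $s_q$ by conditioning on $\mathcal G_{s_{q-1}}$, and repeat.

### A. Proof of Lemma 2

Work in the event graph after step $t$. Draw independent live-arc graphs $\omega,\omega'$ and a uniform user $y$. Let $R$ be the set of vertices that reach a vertex of $y$ in $\omega$. Then
$$\Pr[X\cap R\ne\emptyset]=F_t(X)/n,\qquad \Pr[v\in R]\ge\theta/n\quad(v\in H).$$
Let $C$ and $C'$ be the sets of vertices of $H$ reachable from $X$ in $\omega$ and in $\omega'$. Put $\psi(c)=1+\frac12+\dots+\frac1c$, with $\psi(0)=0$.

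If $X\cap R=\emptyset$, then no live path from $X$ in $\omega$ meets $R$. So $C$ is determined by the arcs with both ends outside $R$. Given $y$, the event that $R$ equals a particular set depends only on arcs whose heads lie in that set. Hence, given $y$ and $R$, the arcs outside $R$ have their original law, and we may replace them by those of $\omega'$. This gives
$$\mathbb E\bigl[\psi(|C|);\,X\cap R=\emptyset\bigr]\le\mathbb E\,\psi(|C'\setminus R|).$$

Subtract both sides from $\mathbb E\psi(|C|)=\mathbb E\psi(|C'|)$. Since $\psi(c)-\psi(c-c')\ge c'/c$, and $R$ is independent of $C'$,
$$\mathbb E\bigl[\psi(|C|);\,X\cap R\ne\emptyset\bigr]\ge\mathbb E\Bigl[\frac{|C'\cap R|}{|C'|};\,C'\ne\emptyset\Bigr]\ge\frac\theta n\Pr[X\leadsto H].$$
The left side is at most $\phi F_t(X)/n$. ∎

### B. Proof of Lemma 3

A child without tickets would write nothing, so we may assume that all children are run. The tickets passed to a child have the law of $\mathrm{Tickets}(\cdot,k+1)$. The call's own moves depend only on its *own coins*, namely its empty-word tickets and the flips in its silent searches. Given these coins, its children are independent calls of depth $k+1$.

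We use downward induction on $k$. At depth $j+1$, both score and value are zero.

Number the executions of Spread by $\beta=0,1,\dots$. Execution $0$ opens the call, and execution $\beta\ge1$ follows the $\beta$-th weighted visit. Let $g_\beta$ be the common value of the two children of execution $\beta$, or zero if there is no such execution.

The silent search of execution $\beta$ starts from the same visited set and arcs as these children. It passes through levels at least $k+1$ and uses coins not examined before. So $g_\beta$ is the conditional probability, given the call's past, that its visited set first meets $X$ during this silent search.

Let $J$ indicate that the visited set first meets $X$ at one of the call's own weighted visits, and let $G=\sum_{\beta\ge1}g_\beta$. The call's own visits form a complete reverse search through levels at least $k$. Therefore
$$g_0+\mathbb EJ+\mathbb EG=\mathrm{val}_k(R,A).\tag{3}$$
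The score $Z$ is $J$ plus half the sum of the children's scores. By induction, its mean given the own coins is $g_0+J+G$. This proves the formula for $\mathbb EZ$.

Now condition on the past at the $\beta$-th weighted visit, before the in-arcs of that vertex are examined. The conditional mean of $\sum_{\beta'\ge\beta}g_{\beta'}$ is the probability that $X$ is first met in the silent search following this or a later weighted visit. That event requires a live path from $X$ to a vertex of level $k$, made entirely of arcs not yet examined. By (1), its conditional probability is at most $h_k$. So (2) gives $\mathbb EG^2\le2h_k\mathbb EG$.

Moreover, $J$ can be nonzero only if $X$ contains a vertex of level $k$, and then (1) gives $h_k\ge1$. Thus $\mathbb EJ^2\le h_k\mathbb EJ$, and
$$\mathbb E(J+G)^2\le4h_k\,\mathbb E(J+G).\tag{4}$$

The number $g_0$ is deterministic, and each execution averages two independent children. The law of total variance and the induction hypothesis give
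$$\mathrm{Var}\,Z\le\mathbb E(J+G)^2+\tfrac12\cdot4(j-k)\,h_{k+1}\,(g_0+\mathbb EG).$$
Since $h_{k+1}=2h_k$, the claim follows from (3) and (4). ∎

### C. Proof of Lemma 4

Write $r=r_{y,t}(X)$ and $h=h_i$. Regard the own coins of the calls in line 1 of Algorithm 2 as one live-arc graph $\omega$. This is consistent because each vertex enters $W$ once and gains no in-arcs later. Let $W_s$ and $W'_s$ be the two sets after step $s$. Only steps up to $t$ are considered.

**The two cascades.** Let $U_{s,k}$ be the set of vertices with a live path to a vertex of $y$ created at step $s$, such that every vertex on the path has $\ell_s\ge k$. Levels never increase. Hence, if a live arc enters $W_{s-1}$ and its tail has $\ell_s\ge i$, the tail is already in $W_{s-1}$. The same holds for $W'_{s-1}$ with $i+1$ in place of $i$. The searches therefore lose nothing by stopping at old vertices, and
$$W_t=\bigcup_{s\le t}U_{s,i},\qquad W'_t=\bigcup_{s\le t}U_{s,i+1}.$$

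In particular $W'_s\subseteq W_s$, so line 3 needs only arcs that have been kept. Also, $W'_t$ meets $X$ with probability $\rho_{y,i+1}$, and $\rho_{y,i+1}\le\rho_{y,i}\le\rho_{y,0}=r$.

**The mean.** Define $J$ and $G$ as in Appendix B, summed over the calls in line 1. With the levels of step $s$, put
$$a_s=\mathrm{val}_{i+1}(W_{s-1},Y_s),\qquad b_s=\mathrm{val}_{i+1}(W'_{s-1},Y_s).$$
These are the values of the two opening children in line 1 and of the two calls in line 2. Enlarging the visited set cannot increase a value, so $a_s\le b_s$. Put
$$\Gamma=\sum_sb_s,\qquad \Lambda=\sum_s(b_s-a_s),\qquad\text{so that }0\le\Lambda\le\Gamma.$$
By Lemma 3,
$$\mathbb E[D_{y,i}\mid\omega]=J+G-\Lambda.$$
As in (3), we have $\mathbb E[J+G+\sum_sa_s]=\rho_{y,i}$.

Let $\mathcal G_s$ be generated by the history of the twin alone before step $s$. This history reveals only arcs whose heads lie in $W'_{s-1}$. So $b_s$ is the probability, given $\mathcal G_s$, that the twin first meets $X$ at step $s$. Hence $\mathbb E\Gamma=\rho_{y,i+1}$, and $\mathbb ED_{y,i}=\rho_{y,i}-\rho_{y,i+1}$.

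**The drift $\Lambda$ has small mean.** The quantity $\mathbb E\sum_sa_s$ is the probability that $W$ first meets $X$ in the opening silent search of some step. If the twin meets $X$, then so does $W$. If $W$ first does so outside an opening search, then $X$ has a live path to a vertex that had level $i$. By (1),
$$\mathbb E\Lambda\le h.\tag{5}$$

**The drift has a light tail.** The mean of $\sum_{s'\ge s}b_{s'}$ given $\mathcal G_s$ is the probability that the twin first meets $X$ at one of the steps $s,\dots,t$. This requires a live path from $X$ to a vertex of $y$ that avoids $W'_{s-1}$. No arc of such a path has been revealed in $\mathcal G_s$, so the probability is at most $r$. By (2),
$$\mathbb E\Gamma^{q+1}\le(q+1)!\,r^{q+1}.$$

If $r=0$, then $\Lambda=0$. Otherwise take $q=L+2$ and $\lambda=2(q+1)$. Since $(q+1)!\le2(q+1)^{q-1}$,
$$\mathbb E[\Gamma^2;\,\Gamma>\lambda r]\le\frac{(q+1)!\,r^{q+1}}{(\lambda r)^{q-1}}\le2^{-L}r^2\le hr.$$
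The last step uses $r\le1$ and $h\ge\theta_j/\theta_i\ge2^{-L}$. Together with (5) and $\Lambda\le\Gamma$, this gives
$$\mathbb E\Lambda^2\le\lambda r\,\mathbb E\Lambda+hr\le(2L+7)\,hr.\tag{6}$$
No independence between $W$ and its twin was used.

**The second moment.** The proof of (4) applies across steps, because (1) covers every vertex that had level $i$ at a step up to $t$. Thus $\mathbb E(J+G)^2\le4hr$.

Given $\omega$, the calls of depth $i+1$ are independent. They come in pairs with coefficients $\pm\frac12$, and the values of the pairs have expected sum $\mathbb E[G+\sum_sa_s+\Gamma]\le2r$. By Lemma 3,
$$\mathbb E\,\mathrm{Var}(D_{y,i}\mid\omega)\le\tfrac12\cdot4(j-i)\cdot2h\cdot2r\le8Lhr.$$
Finally, $(J+G-\Lambda)^2\le(J+G)^2+\Lambda^2$, since both $J+G$ and $\Lambda$ are nonnegative. Adding the three bounds gives $\mathbb ED_{y,i}^2\le(10L+11)hr$. ∎

### D. Proof of Lemma 6

Fix a vertex $u$ and a depth $k$. Let $s$ be the last processed step with $\ell_s(u)\ge k$. If there is none, no call of depth $k$ visits $u$. Otherwise all such visits occur by step $s$, and we consider only those steps.

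A child's own search has the same conditional law as the silent search that follows it in its parent, and the parent visits $u$ at most once. So the expected number of children that visit $u$ is at most twice the probability that the parent does.

In trial $(y,i)$, each of $W$ and $W'$ acquires $u$ with probability at most $r_{y,s}(\{u\})$. The trial therefore has, in expectation, at most $4r_{y,s}(\{u\})$ calls of depth $i+1$ that visit $u$. Summing over trials, the expected number of calls of depth $k$ that visit $u$ is at most
$$\sum_{i\le k}\sum_y\frac{2\cdot2^{k-i}}{\theta_i}\,r_{y,s}(\{u\})=\frac{2(k+1)F_s(\{u\})}{\theta_k}.\tag{7}$$
For valid levels, condition (b) bounds this by $4(k+1)$. For arbitrary levels it is at most $2(k+1)n$. Line 3 of Algorithm 2 writes at most one more record for each vertex of $W$. Summing over $k$ gives the bound on records.

The same argument applies to the event that a call's own coin for a fixed arc $(u,v)$ is examined and found live. A call examines that arc at most once, and in a trial the event implies that $u$ reaches a vertex of $y$. So (7) also bounds the expected number of tickets for this arc that are addressed to depth $k$. A ticket for a root arc out of $u$ causes the addressed call to visit $u$, so these tickets have already been counted.

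It remains to add up the work. A visit scans the in-arcs of its vertex. A ticket is passed down at most $L$ times, and a child is run only if it holds a ticket. Each user has at most two trials in expectation, and they are updated only when the user gets a new vertex. Visited sets are stored in search trees, and each removal is charged to its insertion. A trial or call has $O(N)$ children, so the push and pop times need only $O(\log^2N)$ bits. The expected work is therefore $\tilde O(1)$ per vertex and arc, with an extra factor $n$ for arbitrary levels. ∎

### E. Proof of Lemma 7

The function $\ell^{\,0}$ is valid because $F_t(\{v\})\le n\le\theta_0$.

Condition on pilots $0,\dots,j-1$ over the whole stream, and suppose that $\ell^{\,j}$ is valid. Fix $v$ and $t$, and write $F=F_t(\{v\})$. By Lemma 5, a group of $O(\log^3N)$ copies has an average with variance at most $(F+\theta_j)^2/400$. So this average errs by more than $(F+\theta_j)/10$ with probability at most $1/4$. With $O(\log(N/\delta))$ groups, the median is within this error for all of the at most $N^2$ pairs $(v,t)$, except with probability $\min\{\delta/2,1/n\}/L$.

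In that case, an estimate of at least $\theta_j/2$ implies $F\ge\theta_j/4$, and this remains true at later steps. An estimate below $\theta_j/2$ implies $F\le\theta_j=2\theta_{j+1}$. Together with the validity of $\ell^{\,j}$, these are conditions (a) and (b) for $\ell^{\,j+1}$. A union bound over $j$ completes the proof. ∎

### F. Proof of Theorem 3

We may assume $\gamma<1$. Given $B$, create $d$ row users, $d$ column users, a hub and $10d$ leaves. Step 1 has a contact from row $i$ to column $i'$ whenever $B_{ii'}=1$.

To process a pair $(x,z)$, choose a step $s\ge2$. At step $s$, insert contacts from the columns selected by $z$ to the hub. At step $s+1$, insert contacts from the hub to all leaves. Then query the rows selected by $x$, with window $[1,s+1]$. If either vector is zero, simply output zero.

Suppose that the window contains no contacts from earlier pairs. Then the influence is at most $2d$ if $x^\top Bz=0$, and at least $10d$ otherwise. A factor-2 estimate separates these cases.

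Each setting lets us keep earlier pairs out of the window:

1. Use $s=2(d-q)+2$ for the $q$-th pair, so that all earlier pairs lie after the window.
2. Use $s=2$, and delete the pair's contacts after the query.
3. Use $s=2$, log the memory writes, and undo them after the query.

In total there are $O(d^2)$ contacts and seeds, and $n=12d+1$. Taking the majority of $O(\log d)$ independent oracles solves OuMv with error probability at most $1/3$ in time $O(d^{3-\gamma}\log d)$. This contradicts the OMv conjecture. ∎
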